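\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\tlP}{\tilde{P}}
\newcommand{\tlQ}{\tilde{Q}}
\newcommand{\tlZ}{\tilde{Z}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bdiag}{\mathrm{blkdiag}}

\begin{document}

\title{A Short Proof of the Clique-Wise Condition for Distributed Controller Design with Sparse Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
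\maketitle

\begin{abstract}
This note concerns distributed state feedback for continuous-time linear systems, certified by a Lyapunov matrix with the sparsity pattern of the gain. Watanabe, Fushimi, and Sakurama gave a clique-wise matrix inequality that is sufficient for such a certificate on every graph, and necessary when the graph is chordal and its maximal cliques are used. Their proof invokes Agler's decomposition theorem, whose standard short proofs rest on perfect elimination orderings. We give a complete proof that starts from the definition of chordality and needs no elimination theory. One orthogonal projection splits a sparse positive semidefinite matrix into two with smaller supports, and one congruence turns the clique-wise inequality into the Lyapunov inequality. The same congruence proves the inclusions for their linear matrix inequality (LMI) relaxation and the $H_\infty$ versions. An example illustrates the construction.
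\end{abstract}

\section{Introduction}

In a large network, each actuator can usually read only the states of nearby subsystems \cite{siljak,bullo}. For linear state feedback, this restriction prescribes zero blocks in the gain. The change of variables that makes centralized design an LMI problem \cite{boyd} does not respect those zeros. The usual remedy is to take a block-diagonal Lyapunov matrix \cite{sootla}, at the price of conservatism. Other structures that keep the problem convex are studied in \cite{furieri,lee}.

Watanabe, Fushimi, and Sakurama \cite{wfs} allowed the Lyapunov matrix to have the same pattern as the gain. Their main theorem \cite[Theorem 1]{wfs} describes the resulting gains by a matrix inequality with one block of variables per clique, and the description is exact for the maximal cliques of a chordal graph. They derived an LMI relaxation and $H_\infty$ versions from it; a discrete-time counterpart appears in \cite{fushimi}.

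The proof in \cite{wfs} quotes two results, Finsler's lemma and Agler's theorem \cite{agler,griewank,grone}. The latter carries the difficulty. Its shortest proofs known to us are that of Kakimura \cite{kakimura} and the Cholesky argument in \cite[Section 9.2]{va} and \cite[Appendices A and B]{zheng}. Written out from the definition of chordality, they take three steps. One shows that minimal separators are cliques. An induction on the graph then produces simplicial nodes, and hence a perfect elimination ordering \cite{dirac}. A second induction eliminates the matrix along that ordering.

This note replaces the three steps by a single induction, run directly on a square root of the Lyapunov matrix. Its contributions are as follows: a) We prove \cite[Theorem 1]{wfs} in full, for all block sizes, using only elementary linear algebra and compactness. The whole argument consists of \eqref{eq:onto}, Lemmas \ref{lem:split} and \ref{lem:finsler}, and the identity \eqref{eq:key}; b) We obtain \cite[Theorems 2--4]{wfs} from the same identity. In their clause on complete graphs we state the hypothesis, used tacitly in \cite{wfs}, that the whole node set is the only clique employed. The clause can fail for other choices; c) As complements, we identify the Lyapunov matrices that the LMI relaxation reaches, and we show that the main theorem, taken over all plants, implies Agler's theorem. Thus no proof can bypass the decomposition.

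The ingredients are classical, and what we offer is their shorter assembly. The chordless-cycle argument in Lemma \ref{lem:split} is Dirac's \cite{dirac}. Splitting a sparse semidefinite matrix along a clique separator, and the use of Gram vectors for such matrices, are known from \cite{agler,hpr,laurent}. Induction over clique separators is also standard for graphical models \cite{lauritzen}. Lemma \ref{lem:finsler} is a case of Finsler's lemma \cite{finsler,debreu}, with the usual compactness proof. The lifted matrices, and the idea of restricting the inequality to a subspace, come from \cite{wfs}.

Section \ref{sec:problem} states the problem, and Section \ref{sec:prelim} proves the decomposition. Section \ref{sec:main} proves the main theorem and its variants. Section \ref{sec:example} works through an example, and Section \ref{sec:conclusion} concludes.

\paragraph*{Notations}
We write $O$ for a zero matrix, $\im X$ and $\ker X$ for the image and kernel of $X$, and $\He(X)=X+X^\top$. The symbol $\subset$ allows equality. Definite and semidefinite matrices are real and symmetric.

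\section{Problem statement}\label{sec:problem}

\subsection{Target system}

Let $\CG$ be an undirected graph on $\CN=\{1,\ldots,N\}$. Node $i$ has a state $x_i\in\BR^{n_i}$ and an input $u_i$. As in \cite{wfs}, $u_i$ also has dimension $n_i$. With $n=\sum_i n_i$ and $A,B\in\BR^{n\times n}$, the stacked vectors obey
\begin{equation*}
\dot x=Ax+Bu,\qquad u=Kx .
\end{equation*}
Matrices of order $n$ are partitioned into blocks by node. The gain is distributed if it lies in
\begin{equation*}
\CS=\{X: X_{ij}=O\text{ for all nonadjacent } i\neq j\}.
\end{equation*}

\subsection{Target problem}

For a set $\CP$ of positive definite matrices, let
\begin{equation*}
\CK(\CP)=\{K\in\CS:\exists P\in\CP,\ \He(P(A+BK))\prec O\}.
\end{equation*}
Let $\CP_\CS$ consist of the positive definite matrices in $\CS$, and $\CP_\diag$ of the block-diagonal ones. Put
\begin{equation*}
\CK_\CS=\CK(\CP_\CS),\qquad \CK_{\CS,\diag}=\CK(\CP_\diag).
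\end{equation*}
The substitution $Q=P^{-1}$, $Z=KQ$ shows that $\CK_{\CS,\diag}$ is the set of gains given by the conventional block-diagonal LMI.

\paragraph*{Problem 1}
Describe $\CK_\CS$ by a matrix inequality whose matrix variables are block-diagonal.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Graph theory}
A \emph{clique} is a set of pairwise adjacent nodes. It is \emph{maximal} if no other clique contains it. A \emph{chord} of a cycle is an edge between two of its nonconsecutive nodes, and $\CG$ is \emph{chordal} if it has no chordless cycle of length four or more. We fix a list of cliques $\CC_1,\ldots,\CC_q$ subject to the following condition, which is \cite[Assumption 2]{wfs}.

\begin{assu}\label{ass:cover}
Every node and every edge of $\CG$ lies in some $\CC_k$.
\end{assu}

\paragraph{Matrix $E$}
Let $E_k$ be the matrix that extracts $(x_i)_{i\in\CC_k}$ from $x$, and let $E=[E_1^\top,\ldots,E_q^\top]^\top$. If node $i$ lies in $d_i\geq1$ of the listed cliques, then
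\begin{equation*}
\Delta:=E^\top E=\bdiag(d_1I,\ldots,d_NI)\succ O .
\end{equation*}
Put $E^+=\Delta^{-1}E^\top$ and $M=I-EE^+$. Then $E^+E=I$, and $M$ is the orthogonal projector with kernel $\im E$.

Let $\BD$ be the space of matrices $\tilde X=\bdiag(\tilde X_1,\ldots,\tilde X_q)$ with one square block per clique, and let $\BD^{++}$ be its positive definite part. The $(i,j)$ block of $E^\top\tilde XE$ is the sum of the $(i,j)$ blocks of those $\tilde X_k$ for which $i,j\in\CC_k$. Hence
\begin{equation}\label{eq:onto}
\{E^\top\tilde XE:\tilde X\in\BD\}=\CS,
\end{equation}
since any matrix in $\CS$ is reached by placing each of its nonzero blocks in one clique that contains both indices. As $E$ has full column rank, it follows that
\begin{equation}\label{eq:Phat}
\hat\CP:=\{E^\top\tlP E:\tlP\in\BD^{++}\}\subset\CP_\CS .
\end{equation}

\paragraph{Block-diagonal factorization}
The next lemma is Agler's theorem for block matrices. It is the only place where chordality enters.

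\begin{lemma}\label{lem:split}
Let $\CG$ be chordal. Then every positive semidefinite $P\in\CS$ is a sum of positive semidefinite matrices, each of which vanishes outside the principal submatrix of a clique. Consequently, $\hat\CP=\CP_\CS$ if the list contains all maximal cliques.
\end{lemma}

\begin{proof}
Write $P=R^\top R$ with block columns $R_1,\ldots,R_N$, so that $R_i^\top R_j=O$ for nonadjacent $i\neq j$. We use induction on the size of the support $\{i:R_i\neq O\}$. If the support is empty or a clique, there is nothing to prove. Otherwise it contains nonadjacent nodes $a\neq b$.

Delete $b$ and its neighbors from $\CG$, and let $U$ be the connected component of $a$ in what remains. Let $\Pi$ be the orthogonal projector onto the span of the columns of all $R_u$, $u\in U$. Then
\begin{equation}\label{eq:cases}
\Pi R_i=\begin{cases}
R_i,& i\in U,\\
O,& i\notin U\text{ has no neighbor in }U.
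\end{cases}
\end{equation}
A node not covered by \eqref{eq:cases} lies outside $U$ and has a neighbor in $U$, so it is a neighbor of $b$. Any two such nodes are adjacent: otherwise a shortest path between them with interior in $U$ would form, with $b$, a chordless cycle of length at least four.

Thus, of any two nonadjacent nodes $i\neq j$, one is covered by \eqref{eq:cases}, and so $R_i^\top\Pi R_j=O$. This says that $R^\top\Pi R\in\CS$. Therefore both terms of
\begin{equation*}
P=(\Pi R)^\top(\Pi R)+(R-\Pi R)^\top(R-\Pi R)
\end{equation*}
lie in $\CS$. By \eqref{eq:cases}, the support of $\Pi R$ has lost $b$ and that of $R-\Pi R$ has lost $a$. Neither has gained a node, so the induction hypothesis applies to both.

For the last claim, let $P\in\CP_\CS$ and choose $\varepsilon>0$ with $P-\varepsilon\Delta\succeq O$. Decompose this matrix and assign each term to a maximal clique containing its support. This gives $P-\varepsilon\Delta=E^\top\tilde XE$ with $O\preceq\tilde X\in\BD$. Hence $P=E^\top(\tilde X+\varepsilon I)E\in\hat\CP$.
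\end{proof}

\begin{rem}
Elimination removes one node at a time, so it must first find a node whose neighbors form a clique. The split above works for any nonadjacent pair in the support, and no special node has to be found. Since it inverts nothing, zero pivots and block sizes need no separate treatment.
\end{rem}

\section{Main results}\label{sec:main}

\subsection{Solution to Problem 1}

Following \cite{wfs}, put $\tilde A=EAE^+$, $\tilde B=EBE^+$, and
\begin{equation*}
\Phi(\tlQ,\tlZ)=\He(\tilde A\tlQ+\tilde B\tlZ).
\end{equation*}
The scalar multiplier in the theorems is handled by the following fact.

\begin{lemma}\label{lem:finsler}
Let $\Psi$ be symmetric, let $T$ have full column rank, and let $W\succeq O$ satisfy $\ker W=\im T$. Then $\Psi+\rho W\prec O$ for some $\rho\in\BR$ if and only if $T^\top\Psi T\prec O$.
\end{lemma}

\begin{proof}
Necessity follows from $WT=O$. Conversely, let $T^\top\Psi T\prec O$. The unit vectors $\xi$ with $\xi^\top\Psi\xi\geq0$ form a compact set that misses $\ker W$. On this set, $\xi^\top\Psi\xi/\xi^\top W\xi$ is therefore at most some $c\geq0$, and any $\rho<-c$ works.
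\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem 1]{wfs}}]\label{thm:main}
Under Assumption \ref{ass:cover}, let $\hat\CK_\CS$ be the set of gains $E^+\tlZ\tlQ^{-1}E$, where $\tlQ\in\BD^{++}$ and $\tlZ\in\BD$ satisfy
\begin{equation}\label{eq:nmi}
\Phi(\tlQ,\tlZ)+\rho\,\tlQ M\tlQ\prec O
\end{equation}
for some $\rho\in\BR$. Then $\hat\CK_\CS=\CK(\hat\CP)\subset\CK_\CS$. If $\CG$ is chordal and the list contains all maximal cliques, then $\hat\CK_\CS=\CK_\CS$.
\end{theorem}

\begin{proof}
For $\tlQ\in\BD^{++}$ and $\tlZ\in\BD$, put
\begin{equation}\label{eq:vars}
T=\tlQ^{-1}E,\qquad P=T^\top E,\qquad K=E^+\tlZ T .
\end{equation}
As $\tlQ$ varies, $P$ runs through $\hat\CP$. For each fixed $\tlQ$, the product $\tlZ\tlQ^{-1}$ runs through $\BD$, so $K$ runs through $\Delta^{-1}\CS=\CS$ by \eqref{eq:onto}. Since $(\tilde A\tlQ+\tilde B\tlZ)T=E(A+BK)$, we have
\begin{equation}\label{eq:key}
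T^\top\Phi(\tlQ,\tlZ)T=\He(P(A+BK)).
\end{equation}
The matrix $\tlQ M\tlQ\succeq O$ has kernel $\im T$. By Lemma \ref{lem:finsler}, \eqref{eq:nmi} holds for some $\rho$ exactly when \eqref{eq:key} is negative definite. Hence $\hat\CK_\CS=\CK(\hat\CP)$. The remaining claims follow from \eqref{eq:Phat} and Lemma \ref{lem:split}.
\end{proof}

The LMI relaxation is the same computation with $\tlQ$ restricted to preserve $\im E$.

\begin{theorem}[{\cite[Theorem 2]{wfs}}]\label{thm:lmi}
Under Assumption \ref{ass:cover}, let $\hat\CK_{\CS,\mathrm{rlx}1}$ be the set of gains $E^+\tlZ\tlQ^{-1}E$, where $\tlQ\in\BD^{++}$ and $\tlZ\in\BD$ satisfy
\begin{align}
\Phi(\tlQ,\tlZ)+\rho M&\prec O,\label{eq:lmi}\\
\tlQ M+M\tlQ&\succeq\eta M\label{eq:side}
\end{align}
for some $\rho\in\BR$ and $\eta>0$. Then
\begin{equation*}
\CK_{\CS,\diag}\subset\hat\CK_{\CS,\mathrm{rlx}1}\subset\hat\CK_\CS\subset\CK_\CS .
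\end{equation*}
The last three sets coincide if $\CG$ is complete and the list consists of the single clique $\CN$.
\end{theorem}

\begin{proof}
Keep the notation \eqref{eq:vars}. We claim that \eqref{eq:side} holds for some $\eta>0$ if and only if $\im T=\im E$. Since $M\tlQ T=ME=O$, \eqref{eq:side} gives $O\succeq\eta\,T^\top MT$. Thus $MT=O$, and $\im T=\im E$ because the ranks agree. Conversely, if $\im T=\im E$, the symmetric matrix $\tlQ$ preserves $\im E$ and so commutes with $M$. Then $\tlQ M+M\tlQ=2M\tlQ M\succeq2\lambda_{\min}(\tlQ)M$.

For such $\tlQ$, Lemma \ref{lem:finsler} applies with $W=M$. By \eqref{eq:key}, we get $\hat\CK_{\CS,\mathrm{rlx}1}=\CK(\CP_1)$, where
\begin{equation*}
\CP_1=\{E^\top\tlP E:\tlP\in\BD^{++},\ \im(\tlP E)=\im E\}\subset\hat\CP .
\end{equation*}
Given $P\in\CP_\diag$, let $\tlP$ be block-diagonal with the block $P_{ii}/d_i$ on every copy of node $i$. Then $\tlP E=E\Delta^{-1}P$, so $P=E^\top\tlP E\in\CP_1$. The inclusions follow from
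\begin{equation}\label{eq:chain}
\CP_\diag\subset\CP_1\subset\hat\CP\subset\CP_\CS .
\end{equation}
For the single clique $\CN$ we have $E=I$, and $\CP_1$ contains every positive definite matrix.
\end{proof}

\subsection{$H_\infty$ control}

Add a disturbance $w$ and an output $y$:
\begin{equation*}
\dot x=Ax+Bu+B_ww,\qquad y=Cx+Du+D_ww .
\end{equation*}
Fix $\gamma>0$. Let $\CK^\gamma(\CP)$ be the set of $K\in\CS$ for which some $P\in\CP$ satisfies the bounded real inequality
\begin{equation}\label{eq:brl}
\begin{bmatrix}
\He(P(A+BK))&PB_w&(C+DK)^\top\\
B_w^\top P&-\gamma I&D_w^\top\\
C+DK&D_w&-\gamma I
\end{bmatrix}\prec O .
\end{equation}
With $F=CE^+\tlQ+DE^+\tlZ$, the lifted matrix of \cite{wfs} is
\begin{equation*}
\Gamma_\gamma=\begin{bmatrix}
\Phi(\tlQ,\tlZ)&EB_w&F^\top\\
B_w^\top E^\top&-\gamma I&D_w^\top\\
F&D_w&-\gamma I
\end{bmatrix}.
\end{equation*}

\begin{theorem}[{\cite[Theorems 3 and 4]{wfs}}]\label{thm:hinf}
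Theorems \ref{thm:main} and \ref{thm:lmi} remain true, under the same hypotheses, when $\CK(\cdot)$ is replaced by $\CK^\gamma(\cdot)$ throughout and each inequality $\Phi+\rho W\prec O$ in \eqref{eq:nmi} and \eqref{eq:lmi} is replaced by $\Gamma_\gamma+\rho\,\bdiag(W,O,O)\prec O$.
\end{theorem}

\begin{proof}
Put $T'=\bdiag(T,I,I)$. By \eqref{eq:key}, $T^\top E=P$, and $FT=C+DK$, the matrix in \eqref{eq:brl} equals $T'^\top\Gamma_\gamma T'$. If $\ker W=\im T$, then $\bdiag(W,O,O)$ has kernel $\im T'$. Lemma \ref{lem:finsler} therefore identifies the two lifted sets with $\CK^\gamma(\hat\CP)$ and $\CK^\gamma(\CP_1)$, as before. The chain \eqref{eq:chain} and its cases of equality do not depend on the plant.
\end{proof}

\subsection{An interpretation of the conditions}

The proofs are now complete. They show that each lifted condition amounts to a choice of admissible Lyapunov matrices in \eqref{eq:chain}. We add two facts about that chain; neither was used above. Call two nodes \emph{twins} if they lie in exactly the same listed cliques. In particular, each node is its own twin.

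\begin{prop}\label{prop:twins}
Under Assumption \ref{ass:cover}, $\CP_1$ consists of the matrices $P\succ O$ with $P_{ij}=O$ whenever $i$ and $j$ are not twins.
\end{prop}

\begin{proof}
Let $P=E^\top\tlP E\in\CP_1$. Then $\tlP E=EX$ for some $X$, and multiplying by $E^\top$ gives $X=\Delta^{-1}P$. Thus $\tlP_kE_k=E_k\Delta^{-1}P$, which forces $P_{ij}=O$ for $i\in\CC_k$ and $j\notin\CC_k$. As $P$ is symmetric, it has the stated zeros.

Conversely, if $P\succ O$ has these zeros, it commutes with $\Delta$, so $X=\Delta^{-1}P\succ O$. The blocks $\tlP_k=E_kXE_k^\top\succ O$ satisfy $\tlP_kE_k=E_kX$. Hence $\tlP E=EX$ and $P=E^\top\tlP E\in\CP_1$.
\end{proof}

\begin{rem}\label{rem:twins}
If no two distinct nodes are twins, then $\hat\CK_{\CS,\mathrm{rlx}1}=\CK_{\CS,\diag}$. So the first inclusion in Theorem \ref{thm:lmi} is not strict in general. Twins have the same closed neighborhood, so the two sets coincide on rings and wheels with at least five nodes. The numerical gap reported for those graphs in \cite[Section V]{wfs} thus cannot reflect a difference between these exact sets.

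The proposition also explains the hypothesis in the last clause of Theorem \ref{thm:lmi}. In \cite{wfs}, that clause assumes only that $\CG$ is complete, but its proof uses $E=I$. Some restriction is needed. Take a triangle with scalar nodes, list its three edges, and let $B=O$ and $A$ be Hurwitz with $A_{11}=0$. Then $\CK_\CS=\CS$, whereas $\hat\CK_{\CS,\mathrm{rlx}1}=\CK_{\CS,\diag}=\emptyset$.
\end{rem}

The second fact shows that Lemma \ref{lem:split} proves no more than Theorem \ref{thm:main} requires.

\begin{prop}\label{prop:converse}
Under Assumption \ref{ass:cover}, suppose that $\hat\CK_\CS=\CK_\CS$ for $B=O$ and every $A$. Then every positive semidefinite matrix in $\CS$ equals $E^\top\tilde XE$ for some $O\preceq\tilde X\in\BD$.
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

\section{Numerical example}\label{sec:example}

Take the path $1$--$2$--$3$ with scalar nodes, $\CC_1=\{1,2\}$, and $\CC_2=\{2,3\}$. Let $B=\diag(0,1,0)$ and
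\begin{equation*}
A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&-1\end{bmatrix},\qquad
P=\begin{bmatrix}2&1&0\\1&4&1\\0&1&2\end{bmatrix}.
\end{equation*}
For the feedback $u_2=-x_1-x_2$, $u_1=u_3=0$, we find
\begin{equation*}
L:=-\He(P(A+BK))=\begin{bmatrix}2&3&1\\3&6&2\\1&2&4\end{bmatrix}.
\end{equation*}
The leading minors of $L$ are $2$, $3$, and $10$, so $K\in\CK_\CS$.

Now follow Lemma \ref{lem:split} with $\varepsilon=1$. We have $P-\Delta=R^\top R$ for $R=\left[\begin{smallmatrix}1&1&0\\0&1&1\end{smallmatrix}\right]$. The choice $a=1$, $b=3$ gives $U=\{1\}$ and $\Pi=\diag(1,0)$, and one split yields $\tlP_1=\tlP_2=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Put $\tlQ=\tlP^{-1}$ and $\tlZ=\bdiag\left(\left[\begin{smallmatrix}0&0\\-2&-2\end{smallmatrix}\right],O\right)\tlQ$, which reproduces $K$. At the vector $\tlP(Ex+s[0,1,-1,0]^\top)$, the quadratic form in \eqref{eq:nmi} equals
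\begin{equation*}
-x^\top Lx-2s(x_1+3x_2)+2\rho s^2 .
\end{equation*}
It is negative definite exactly when $\rho<-23/20$.

On the other hand, the $(1,1)$ entry of $A+BK$ is zero for every gain, which rules out a diagonal Lyapunov matrix. By Remark \ref{rem:twins}, both $\CK_{\CS,\diag}$ and $\hat\CK_{\CS,\mathrm{rlx}1}$ are empty here.

\section{Conclusion}\label{sec:conclusion}

We gave a self-contained proof that the clique-wise inequality of \cite{wfs} is sufficient on every graph, and necessary when the graph is chordal and all maximal cliques are used. One projection, applied recursively, supplies the decomposition of the Lyapunov matrix without an elimination ordering. One congruence then gives the stabilization theorem, the inclusions for its LMI relaxation, and their $H_\infty$ versions.

\appendix[Proof of Proposition \ref{prop:converse}]

The convex cone $\mathcal F=\{E^\top\tilde XE:O\preceq\tilde X\in\BD\}$ is closed, because $\tr(E^\top\tilde XE)=\tr\tilde X$. Suppose that some positive semidefinite matrix in $\CS$ lies outside $\mathcal F$. Adding a small multiple of $I$ gives $P_0\in\CP_\CS\setminus\mathcal F$. By separation, there is a symmetric $H$ with $\tr(HP_0)<0$ and $\tr(HP)\geq0$ for all $P\in\mathcal F$.

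Change state coordinates so that $P_0=I$. Here a change $x=Vx'$ sends $P$ to $V^\top PV$, $H$ to $V^{-1}HV^{-\top}$, and $A$ to $V^{-1}AV$. Every real symmetric matrix is orthogonally similar to one with constant diagonal \cite[Section 2.2]{hj}. Since $\tr H<0$, we may therefore also assume that all diagonal entries of $H$ are negative. In these coordinates, let $Y=\diag(1,\ldots,n)$ and define the scalar entries of $A$ by
\begin{equation*}
A_{rr}=\frac{H_{rr}}{2r},\qquad A_{rs}=\frac{H_{rs}}{s-r}\quad(r\neq s).
\end{equation*}
Then $\He(A)$ is diagonal and negative definite, and $\He(AY)=H$. The first property says that $P_0$ is a Lyapunov matrix of $A$. By the second, every Lyapunov matrix $P$ of $A$ satisfies
\begin{equation*}
\tr(HP)=\tr\bigl(Y\,\He(PA)\bigr)<0 .
\end{equation*}
Back in the original coordinates, no Lyapunov matrix of $A$ lies in $\mathcal F\supset\hat\CP$. With $B=O$, this gives $\CK_\CS=\CS$ and $\hat\CK_\CS=\CK(\hat\CP)=\emptyset$, contrary to the hypothesis. \hfill$\square$

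\end{document}
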